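# A $(\log N)^{O(1)}$ Serial Algorithm for Inequality Constrained Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Structure-exploiting solvers for Model Predictive Control spend work at least proportional to the prediction horizon $N$, and parallel solvers redistribute this work. Here it is shown that for time-invariant data the work itself can be polylogarithmic in $N$. For fixed stage dimensions, a problem with general linear state and input constraints is solved to accuracy $\varepsilon$ in $\log^{O(1)}(N/\varepsilon)$ bit operations on one processor. Strict convexity and constraint qualifications are not needed. The main assumption is that the equality constrained Newton systems have no fast, weakly damped oscillations. It holds for the Euler discretization of every continuous-time problem, which can therefore be solved in time polylogarithmic in $1/\varepsilon$, even when the optimal control chatters.

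## 1 Introduction

In Model Predictive Control (MPC), a constrained optimal control problem is solved at every sample. A Newton step for this problem takes $O(N)$ operations with a Riccati recursion [2]. Nielsen and Axehill [1] reduced the equality constrained problem to one of the same form with a shorter horizon, and obtained a Newton step in $O(\log N)$ parallel time. They left general linear constraints and unstable systems for future work.

Later parallel methods [3, 4, 5] likewise accelerate the individual iteration and keep its total work at least linear in $N$. Complete solvers with nearly linear work exist for linear programs of small treewidth [6]. Sublinear work is known in two special situations. Doubling algorithms apply when there are no inequalities [7]. In a strictly convex regulator the constraints eventually become inactive [8], but the number of constrained stages grows with the sampling rate and with the initial state. Move blocking [9] shortens the problem without a general accuracy guarantee.

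In continuous time, uniform grids converge at algebraic rates [10]. Exponential convergence is observed when the mesh is fitted to the junction times [11], which can also be treated as unknowns [12]. However, there can be infinitely many junctions [13, 14].

This paper makes two contributions. The first is structural: at any point on a weighted central path, only polylogarithmically many disjoint intervals contain significant changes of the active set. The second is an interior-point method that finds these intervals and reduces the *inequality constrained* problem to polylogarithmically many stages.

The starting point is the classical observation from optimal periodic control that, in a convex problem, a closed trajectory is no better than its average; see for example [15]. The main step is a version for approximately closed trajectories that is uniform over all scalings of the constraints. Other borrowed tools are weighted central paths [16], the ellipsoid method [17], Littlewood–Paley decompositions and maximal functions [18], and the difference quotient argument of elliptic regularity theory.

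Throughout, $\lesssim$ and $O(\cdot)$ hide constants that depend only on the stage dimensions and on the constant $\kappa$ in Definition 1. Intervals consist of integers. Scales $r$ and $R$ are powers of two.

## 2 Problem Formulation

With $z_t=(x_t,u_t)$, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{t=0}^{N-1}\Big(\tfrac12 z_t^TH_tz_t+f_t^Tz_t\Big)\\
\text{subject to}\quad&x_0=\bar x,\qquad x_{t+1}=A_tx_t+B_tu_t+a_t,\\
&C_tx_t+D_tu_t\le b_t,\qquad u_{t,\min}\le u_t\le u_{t,\max}.
\end{aligned}\tag{1}
$$

There are $n_x$ states, $n_u$ inputs and $n_c$ general inequalities per stage. Terminal costs and constraints are modeled by a last stage with its own data. The optimal value is $V^*$.

**Assumption 1.** Problem (1) is feasible, $H_t\succeq0$, and $u_{t,\min}<u_{t,\max}$.

**Assumption 2.** The horizon is divided into $W$ blocks, and the data are rational and constant on each block.

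The problem is given by listing the blocks and their data. Let $L$ be an integer that bounds $\log_2N$, $\log_2(1/\varepsilon)$, the bit length of each data entry, and $\log_2\|A_{t'}\cdots A_t\|$ for all $t\le t'$. Without loss of generality, $L$ exceeds a large constant.

Consider one block. Let $S$ be a subset of the inequalities of a stage, input bounds included, with coefficient matrices $C_S,D_S$. Put

$$
E_S(\zeta)=\begin{bmatrix}A-\zeta I&B\\C_S&D_S\end{bmatrix},\qquad
\Delta_S(\zeta)=\det\begin{bmatrix}H&E_S(1/\zeta)^T\\E_S(\zeta)&0\end{bmatrix}.
$$

The roots of $\Delta_S$ are the modes of the Newton system with active set $S$.

**Definition 1.** A block of length $N_b$ is *non-resonant* with constant $\kappa>0$ if $N_b=1$, or if every root $\zeta_0$ of every $\Delta_S\not\equiv0$ satisfies

$$|\zeta_0-e^{i\omega}|\ge\kappa|\omega|\qquad\text{for } \tfrac1{2N_b}\le|\omega|\le\pi .$$

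**Assumption 3.** All blocks are non-resonant with constant $\kappa$.

**Theorem 1.** *Fix $n_x,n_u,n_c$ and $\kappa$, and let Assumptions 1–3 hold. A deterministic algorithm computes, in $(WL)^{O(1)}$ bit operations, an input sequence that satisfies the input bounds. Its exact state response satisfies $C_tx_t+D_tu_t\le b_t+\varepsilon\mathbf 1$ for all $t$, and its cost is at most $V^*+\varepsilon$. The input is returned as polynomials in $t$ of degree at most $L^2$ on $(WL)^{O(1)}$ intervals. The exponents depend only on $n_x,n_u,n_c$.*

*Proof.* See Appendix A.8. ∎

**Corollary 1.**

1. *Fix a time-invariant plant, cost and constraints. Suppose that $A$ has spectral radius at most one, and that no $\Delta_S\not\equiv0$ has a root on the unit circle other than $1$. Then (1) is solved as in Theorem 1 in time polynomial in $\log(N/\varepsilon)$ and the bit length of $\bar x$.*
2. *Fix any continuous-time plant $\dot x=Ax+Bu+a$ on $[0,T]$, stable or not, with rational data and with a cost and constraints as in (1). Whenever its forward Euler discretization with $N$ steps is feasible, it is solved as in Theorem 1 in time $\log^{O(1)}(N/\varepsilon)$.*
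3. *If the continuous-time problem itself is feasible, then a control that violates the general inequalities by at most $\varepsilon$, and whose cost exceeds the infimum by at most $\varepsilon$, is computed in time $\log^{O(1)}(1/\varepsilon)$.*

*Proof.* See Appendix A.9. ∎

**Remark 1.** Assumption 3 cannot be omitted. For $x_{t+1}=-x_t+u_t$ with $|u_t|\le1$ and a linear terminal cost, every nearly optimal input changes sign at each stage. The assumption can also fail under zero-order hold, which may create a zero at $-1$. Since such a model is within $O(1/N)$ of the Euler model, it can still be solved with errors of that order in time $\log^{O(1)}N$.

## 3 Structure of the central path

### 3.1 The softened problem

Introduce violations $\sigma_t\in\mathbb R^{n_c}$, let $v_t=(u_t,\sigma_t)$, and define $n_s=2n_u+2n_c$ slacks

$$
s_t=(u_{t,\max}-u_t,\ u_t-u_{t,\min},\ \sigma_t,\ b_t+\sigma_t-C_tx_t-D_tu_t)=:\tilde b_t-\tilde C_tx_t-\tilde D_tv_t .
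$$

The *softened cost* is the cost in (1) plus $\beta\sum_t\mathbf 1^T\sigma_t$. Within the input bounds, the cost in (1) has absolute value at most $2^{O(L)}$. Hence $\beta=2^{O(L)}$ can be chosen so that $s\ge0$ and a softened cost of at most $V^*+\varepsilon$ imply $\sigma_t\le\varepsilon\mathbf 1$. It suffices to find such a $v$.

For weights $\mu_t>0$, let $\Phi(v)$ be the softened cost minus $\sum_t\mu_t\sum_i\log s_{t,i}$. This function is strictly convex and coercive. Its minimizer, together with its multipliers, is called the *center* for $\mu$. With tildes denoting the data of the softened problem, the center satisfies

$$
\begin{aligned}
x_{t+1}&=A_tx_t+\tilde B_tv_t+a_t,\qquad s_t=\tilde b_t-\tilde C_tx_t-\tilde D_tv_t,\\
\begin{bmatrix}\lambda_t\\0\end{bmatrix}&=\tilde H_t\begin{bmatrix}x_t\\v_t\end{bmatrix}+\tilde f_t+\begin{bmatrix}A_t^T\\\tilde B_t^T\end{bmatrix}\lambda_{t+1}+\begin{bmatrix}\tilde C_t^T\\\tilde D_t^T\end{bmatrix}y_t,
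\end{aligned}\tag{2}
$$

together with $x_0=\bar x$, $\lambda_N=0$ and $s_{t,i}y_{t,i}=\mu_t$. Its duality gap is $\gamma=n_s\sum_t\mu_t$. Substitution shows that the difference of two solutions of (2) satisfies

$$
\langle\delta s_t,\delta y_t\rangle=\delta z_t^TH_t\delta z_t+\langle\delta x_{t+1},\delta\lambda_{t+1}\rangle-\langle\delta x_t,\delta\lambda_t\rangle .\tag{3}
$$

Put $X_t=(1,x_t,\lambda_t,v_t,s_t,y_t)$, and append an equation saying that the first coordinate is constant. Within a block, (2) becomes

$$M_0X_t+M_1X_{t+1}=0.\tag{4}$$

Let $M(\zeta)=M_0+\zeta M_1$. The symbol $\zeta$ also denotes the forward shift. The $2n_s$ scalar sequences $s_i$ and $y_i$ are called *signals*.

The *overlap* on an interval $I$ is

$$e(I)=\frac1{|I|}\sum_i\Big(\sum_{t\in I}s_{t,i}\Big)\Big(\sum_{t\in I}y_{t,i}\Big).$$

It is large when some constraint is clearly inactive in one part of $I$ and clearly active in another. Positive numbers between $2^{-O(L)}$ and $2^{O(L)}$ are called *moderate*.

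**Lemma 1.** *Every center satisfies $e(I)\le2^{O(L)}+2n_s\sum_t\mu_t$ on each interval $I$ within a block. If the weights are moderate, then the signals are moderate and $\|X_t\|\le2^{O(L)}$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Closing a trajectory

Let $X$ satisfy (4) for $t\in J=\{0,\dots,h-1\}$, where $L\le h\le N_b$. No sign conditions are imposed. Regard $J$ as a circle by joining its ends.

For $\tau\ge1$, let $F_\tau$ be the $h$-periodization of the kernel with symbol $(1+\tau^2|e^{i\omega}-1|^2)^{-1}$, and let $F_\infty=1/h$. This kernel is two-sided geometric, so $F_\tau>0$, and $F_\tau(t)\gtrsim1/\tau$ for $|t|\le2\tau$. Define

$$\mathcal C(\tau)=\sum_{t,t'\in J}F_\tau(t-t')\langle s_t,y_{t'}\rangle .$$

For nonnegative signals, $e(I)\lesssim\mathcal C(|I|)$ on every arc $I$ of the circle.

For $1\le r\le h$, put $P_r(t)=r/(r+\min(t,h-t))^2$. A number $m_w(r)>0$ is a *local size* of the signal $w$ if

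$$\Big|\sum_{t\in J}k_tw_t\Big|\le m_w(r)\quad\text{whenever } |k_t|\le P_r(t)\text{ and }|k_{t+1}-k_t|\le P_r(t)/r\text{ on }J .$$

If $w>0$, one can take $m_w(r)=\sum_tP_r(t)w_t$. Given local sizes, set $\mathcal E(r)=r\sum_im_{s_i}(r)m_{y_i}(r)$.

**Lemma 2.** *Each block has a family $\mathcal L$ of at most $n_{\mathcal L}$ linear functionals, with coefficients bounded by $2^{O(L)}$ and with $n_{\mathcal L}$ depending only on the dimensions, for which the following holds. If $0<\theta\le2$ and*

$$|\ell(X_h)-\ell(X_0)|\le\theta\max(|\ell(X_0)|,|\ell(X_h)|)\qquad\text{for all }\ell\in\mathcal L,\tag{5}$$

*then for all $\tau\in[1,\infty]$,*

$$\mathcal C(\tau)\le\sum_{t\in J}\langle s_t,y_t\rangle+O(\theta)\sum_{r\le h}\min(1,\tau/r)^2\,\mathcal E(r).\tag{6}$$

*If all local sizes are moderate, then $\eta=\theta2^{-c_0L}$ may be added to the right side of (5), where $c_0$ is a large enough constant.*

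*Proof.* See Appendix A.3. ∎

Condition (5) always holds for $\theta=2$. For small $\theta$, the pigeonhole principle applies to it and gives the structural result.

**Theorem 2.** *There is a constant $c_1$ with the following property. Consider a center with moderate weights and gap $\gamma$. Any family of disjoint intervals $I$, each within a block and with $|I|\ge L$ and $e(I)>c_1\gamma$, has $O(WL^{2n_{\mathcal L}})$ members.*

*Proof.* See Appendix A.4. ∎

### 3.3 Local regularity

A *mesh function* is a function $\rho\ge1$ on the stages that satisfies $|\rho(t+1)-\rho(t)|\le1/16$ and equals $1$ at the first and last stage of every block. Let $J(t)$ be the interval with center $t$ and radius $\rho(t)$. If $\rho(t)\ge2$, the concentric interval of radius $8\rho(t)$ lies in one block.

**Lemma 3.** *Let $J$ be an interval of radius $\varrho\ge L$ within a block, and let $I$ lie in its middle half. Every center satisfies*

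$$e(I)\lesssim\gamma+\frac{|I|}{\varrho}\,e(J).$$

**Lemma 4.** *Consider the center for $\mu_t=g/\rho(t)$, where $g$ is moderate. Suppose that $\rho(t_0)\ge L$ and $e(J(t_0))\le Kg$ with $K\ge1$. Then, for all $t,t'$ in the middle half of $J(t_0)$, every signal $w$ and every $i$,*

$$\Big|\log\frac{w_t}{w_{t'}}\Big|\lesssim KL\sqrt{\frac{|t-t'|}{\rho(t_0)}},\qquad\frac{s_{t,i}}{s_{t',i}}\lesssim(KL)^5 .$$

*Proof.* See Appendices A.5 and A.6. ∎

## 4 Problem reduction

Define the following parameters, all of size $(WL)^{O(1)}$:

$$K_0=WL^{2n_{\mathcal L}+3},\quad K_1=c_1n_sK_0,\quad K_2=(K_1L)^{100},\quad K_3=LK_0^2K_2 .$$

**Definition 2.** A mesh function $\rho$ and a moderate number $g$ form an *admissible pair* if

1. $\sum_t1/\rho(t)\le K_0$, and
2. every center whose weights sum to at most $K_0g$ satisfies $e(J(t))\le K_3g$ at all $t$ with $\rho(t)\ge4L$.

Mesh functions are stored as minima of $(WL)^{O(1)}$ piecewise linear functions.

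**Theorem 3.** *Let $(\rho,g)$ be admissible, and let $s$ be the slacks of the center for $\mu_t=g/\rho(t)$. In $(WL)^{O(1)}$ bit operations one can compute*

1. *a piecewise polynomial $v'$ of degree at most $L^2$, with positive slacks and softened cost at most $V^*+O(K_0g)$, and*
2. *a piecewise constant $\hat s$ with $\hat s/2\le s\le2\hat s$.*

*Proof.* See Appendix A.7. ∎

The computation solves a convex problem with $(WL)^{O(1)}$ stages, whose variables are polynomial coefficients. It plays the role of the reduced problem in [1], but retains the inequalities.

## 5 Computation of the solution

Let $\vartheta>0$ be a small constant, chosen in Appendix A.8.

**Algorithm 1** (Adaptive reduction of the MPC problem)

1. Let $g=2^{O(L)}$ be the constant term in Lemma 1. Let $\rho(t)=1+d(t)/16$, where $d(t)$ is the distance from $t$ to the nearest end of its block.
2. Compute $v'$ and $\hat s$ by Theorem 3. If $g\le\varepsilon/(LK_0)$, return the $u$-part of $v'$.
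3. Form test points $t_0=0$ and $t_{j+1}=t_j+\lceil\rho(t_j)/2\rceil$. Let $J_j$ have center $t_j$ and radius $4\rho(t_j)$.
4. Test every $j$ with $\rho(t_j)\ge2L$. The test *fails* if $\max_{J_j}\hat s_i>4K_2\min_{J_j}\hat s_i$ for some $i$.
5. For every failed $j$, replace $\rho(t)$ by
$$\min\big\{\rho(t),\ \max(1,\vartheta\rho(t_j))+\operatorname{dist}(t,J_j)/16\big\},$$
where $\rho(t_j)$ is the value used in Step 3.
6. Halve $g$ and go to Step 2.

A passed test certifies that no later center has much overlap on $J_j$. A failed test reveals an interval with large overlap, and Theorem 2 limits the number of these.

**Remark 2.** Any $u_t$ can be evaluated from the output in $(WL)^{O(1)}$ time. With $N$ processors, the whole input sequence is therefore written in this time.

## 6 Conclusions

For non-resonant time-invariant data, the complete inequality constrained MPC problem can be solved with total work polylogarithmic in the horizon and the accuracy. This includes every Euler-discretized plant on a fixed time interval, with arbitrary polyhedral state constraints. The result is a complexity bound: the exponent grows exponentially with the number of constraints per stage, and no practical speedup is claimed. Smaller exponents and the treatment of resonances at roots of unity remain open.

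## A Proofs

### A.1 Frequency bands and dominant active sets

Fix an even function $\varphi$, nonincreasing in $|\omega|$, that equals $1$ on $[-2,2]$, vanishes outside $[-3,3]$, and satisfies $|\varphi^{(k)}|\le O(1)^{k+1}(k!)^2$. For $r\ge2$, let $\varphi_r$ be the convolution kernel on $\mathbb Z$ with symbol $\varphi(r\omega)$. For $r\le1$, let $\varphi_r$ be the unit impulse. For $r\ge1$ put

$$\psi_r=\varphi_r-\varphi_{2r},\qquad\tilde\psi_r=\varphi_{r/2}-\varphi_{4r}.$$

Their symbols are nonnegative and supported in the band

$$B_r=\{\omega:\ 1/(2r)\le|\omega|\le\min(\pi,8/r)\}.$$

The symbol of $\tilde\psi_r$ equals one on the support of the symbol of $\psi_r$.

For a polynomial $q=\sum_kq_k(\zeta-1)^k$ of bounded degree, let $\|q\|_r=\sum_k|q_k|r^{-k}$. Then $|q(\zeta)|\lesssim\|q\|_r$ when $|\zeta-1|\lesssim1/r$. By Lagrange interpolation, $\|q\|_r\lesssim\max_{\omega\in B_r}|q(e^{i\omega})|$.

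For $S\subseteq\{1,\dots,n_s\}$, call the signals $s_i$ with $i\in S$ and $y_i$ with $i\notin S$ *free*, and the other signals *basic*. Deleting the free columns from $M$ leaves a square matrix $M_S$. Let $d_S=\det M_S$.

Eliminating $\sigma$ shows that $d_S$ is either zero or equal to $\pm(\zeta-1)\zeta^{n_x}\Delta_{S'}$ for an active set $S'$ of (1). It is nonzero when $S$ consists of the constraints $u\ge u_{\min}$ and $\sigma\ge0$.

The computation behind (3) gives

$$\hat s^*\hat y=\hat z^*H\hat z\ge0\qquad\text{for }\hat X\in\ker M(\zeta),\ |\zeta|=1,\ \zeta\ne1.\tag{7}$$

**Lemma 5.** *Let $r\le N_b$ and $N_b>1$. Replace $(s_i,y_i)$ by $(\Lambda_is_i,y_i/\Lambda_i)$ for arbitrary $\Lambda_i>0$, and choose $S$ to maximize $\|d_S\|_r$ in the rescaled system. Let $T(\zeta)$ map the free signals to the basic signals on $\ker M(\zeta)$. Then*

$$|d_S(\zeta)|\gtrsim\|d_S\|_r\quad\text{within distance }c/r\text{ of }e^{iB_r},\qquad\|d_ST_{jl}\|_r\lesssim\|d_S\|_r ,$$

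*where $c>0$ is a constant. The constants do not depend on $\Lambda$.*

*Proof.* Rescaling does not move the roots of $d_S$. By Assumption 3, each root $\zeta_0$ satisfies

$$\|\zeta-\zeta_0\|_r=1/r+|1-\zeta_0|\lesssim|e^{i\omega}-\zeta_0|\qquad\text{for }\omega\in B_r .$$

The first claim follows because $\|\cdot\|_r$ is submultiplicative.

Index the rows and columns of $T$ by $i$. By Cramer's rule, its principal minors are ratios $\pm d_{S'}/d_S$. These are $O(1)$ on the band by the choice of $S$, so $|\det(I+T)|\lesssim1$ there.

By (7), $\operatorname{Re}\xi^*T\xi\ge0$ for all $\xi$. Hence all singular values of $I+T$ are at least one, and $\|I+T\|\le|\det(I+T)|\lesssim1$. Since $d_ST_{jl}$ is a polynomial of bounded degree, the second claim follows. ∎

### A.2 Proof of Lemma 1

The input bounds give $\|x_t\|\le2^{O(L)}$. The two multipliers that belong to a component of $\sigma_t$ sum to $\beta$, so both lie in $(0,\beta)$. The input bounds do not enter the costate equation, and thus $\|\lambda_t\|\le2^{O(L)}$.

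One of these two multipliers is at least $\beta/2$, and the two slacks differ by at most $2^{O(L)}$. Both slacks are therefore at most $2^{O(L)}+2\mu_t/\beta$.

Now consider a pair of input bounds of width $d$. Both slacks are at most $d$, one of them is at least $d/2$, and the multipliers differ by at most $2^{O(L)}$. Both multipliers are therefore at most $2^{O(L)}+2\mu_t/d$.

These estimates give the bound on $e(I)$ and the upper bounds on $X$. The lower bounds follow from $s_{t,i}y_{t,i}=\mu_t$. ∎

### A.3 Proof of Lemma 2

For each $S$ with $d_S\not\equiv0$ and each basic signal $w_j$, let $Q_{Sj}(\zeta)$ be the corresponding row of $\operatorname{adj}M_S(\zeta)$. Expand

$$Q_{Sj}(\zeta)M_1X=\sum_k\ell_{Sjk}(X)(\zeta-1)^k .$$

The functionals $\ell_{Sjk}$ form $\mathcal L$. Rescaling the signals multiplies each functional by a positive number, and so preserves (5).

Fix $r\le h$. Rescale so that $s_i$ and $y_i$ have equal local sizes. All signals then have local size at most $m=(\mathcal E(r)/r)^{1/2}$. Choose $S$ by Lemma 5.

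*Size of the functionals.* Extend $X$ by zero to $t<0$. For $t<h$, the sequence $M(\zeta)X$ equals $M_1X_0$ times the unit impulse $\delta_{-1}$ at $t=-1$. Applying $Q_{Sj}(\zeta)$ gives, for $t\le h-O(1)$,

$$d_S(\zeta)w_j-\sum_{l\text{ free}}(d_ST_{jl})(\zeta)\,w_l=\sum_k\ell_{Sjk}(X_0)(\zeta-1)^k\delta_{-1}.$$

Pair this identity with the sequence $r^{-k}\binom{-1-t}{k}\chi_t$. Here $\chi$ is a smooth cutoff at scale $r$ that equals one on the support of the right side and vanishes for $|t|>r/4+O(1)$.

The right side yields $r^{-k}\ell_{Sjk}(X_0)$. On the left, move the shifts to the test sequence, whose $p$th differences are $O(r^{-p})$. Lemma 5 and the definition of local size give

$$r^{-k}|\ell_{Sjk}(X_0)|\lesssim rm\|d_S\|_r .$$

Setting $X$ to zero for $t\ge h$ gives the same bound for $X_h$. By (5),

$$\|Q_{Sj}M_1(X_h-X_0)\|_r\lesssim\theta\,rm\|d_S\|_r .\tag{8}$$

If the local sizes are moderate, then so are the scalings, $m$ and $\|d_S\|_r$. An additional error $\theta2^{-c_0L}$ in (5) then leaves (8) valid.

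*Correction.* For $\zeta=e^{i\omega}$ with $\zeta^h=1$, the transform $\hat X=\sum_{t\in J}\zeta^{-t}X_t$ satisfies

$$M(\zeta)\hat X=\zeta M_1(X_0-X_h).$$

For $\omega\in B_r$, let $\hat U$ have zero free signals and remaining coordinates $\zeta M_S^{-1}M_1(X_h-X_0)$. Then $\hat X+\hat U\in\ker M(\zeta)$, and (7) gives

$$\operatorname{Re}\hat s^*\hat y\ge-\operatorname{Re}\big(\hat U_s^*\hat y+\hat s^*\hat U_y+\hat U_s^*\hat U_y\big).\tag{9}$$

By (8) and Lemma 5, the $p$th derivatives of $\hat U_s$ and $\hat U_y$ with respect to $\omega$ are $O(\theta\,rm\,r^p)$ for each fixed $p$.

Multiply (9) by $h^{-1}\hat\psi_r(1-\hat F_\tau)\ge0$ and sum over the nonzero frequencies. Put $\pi_r=\min(1,\tau/r)^2$. Integration by parts shows that the inverse transform of $\hat\psi_r(1-\hat F_\tau)\hat U_s$ is bounded by $O(\theta\pi_rrm)P_r(t)$, and that its differences obey this bound divided by $r$. The same holds for $\hat U_y$. By Parseval's identity and the definition of local size, the first two terms contribute $O(\theta\pi_rrm^2)$.

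The last term involves $O(h/r)$ frequencies and contributes $O(\theta^2\pi_rrm^2)$. Therefore

$$\frac1h\sum_{\omega\ne0}\hat\psi_r(1-\hat F_\tau)\operatorname{Re}\hat s^*\hat y\ge-O(\theta)\,\pi_r\,\mathcal E(r).$$

The left side is invariant under the rescaling. Since $\sum_{r\le h}\hat\psi_r=1$ at every nonzero frequency, summing over $r$ gives (6). ∎

### A.4 Proof of Theorem 2

Let $\theta=c/L$ for a small constant $c$, and take $\eta$ from Lemma 2. The *type* of a stage $t$ records its block and the following for each $\ell\in\mathcal L$: either the fact that $|\ell(X_t)|\le\eta/2$, or the sign of $\ell(X_t)$ together with $\lfloor\log_{1+\theta}|\ell(X_t)|\rfloor$. By Lemma 1, there are $O(WL^{2n_{\mathcal L}})$ types.

Suppose that the left endpoints $t_1<t_2$ of two intervals in the family have the same type. Apply Lemma 2 on $J=[t_1,t_2)$ with $m_w(r)=\sum_tP_r(t)w_t$. Let $\mathcal C^*=\sup_\tau\mathcal C(\tau)$, and let $I_R$ be the arc within distance $R$ of the point where the ends are joined. Then

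$$P_r\lesssim\sum_{R\ge r}\frac r{R^2}\mathbf 1_{I_R},\qquad\sum_i\Big(\sum_{I_R}s_i\Big)\Big(\sum_{I_{R'}}y_i\Big)\lesssim\max(R,R')\,\mathcal C^* .$$

Consequently,

$$\mathcal E(r)\lesssim r^3\,\mathcal C^*\sum_{R,R'\ge r}\frac{\max(R,R')}{R^2R'^2}\lesssim\mathcal C^* .$$

There are at most $L+1$ scales, so (6) gives $\mathcal C^*\le\gamma+O(\theta L)\,\mathcal C^*$. For small $c$, this implies $\mathcal C^*\le2\gamma$.

The interval that starts at $t_1$ lies in $J$, so its overlap is at most $c_1\gamma$ for a suitable constant $c_1$. This is a contradiction. Hence all left endpoints have different types. ∎

### A.5 Proof of Lemma 3

Let $\bar w$ be the average of a signal $w$ over $J$. By the weak type $(1,1)$ maximal inequality, there are stages $t_1$ and $t_2$ in the two outer quarters of $J$ at which the maximal function of every $w\mathbf 1_J$ is $O(\bar w)$.

On $[t_1,t_2)$ one can thus take $m_w(r)=O(\bar w)$, which gives $\mathcal E(r)\lesssim re(J)/\varrho$. Apply (6) with $\theta=2$ and $\tau=|I|$. Since $\sum_r\min(1,\tau/r)^2r\lesssim\tau$, the claim follows. ∎

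### A.6 Proof of Lemma 4

Write $\varrho=\rho(t_0)$ and $w'_t=w_{t+1}-w_t$, and let $\bar w$ denote the average over $J(t_0)$. For $1/2\le p\le1$, define

$$G(p)^2=1+\varrho\sum_w\sum_t\big((\log w)'_t\big)^2,$$

where $t$ and $t+1$ range over the stages within distance $p\varrho$ of $t_0$.

Put $\phi=\frac12\log(\mu_{t+1}/\mu_t)=O(1/\varrho)$. From $s_{t,i}y_{t,i}=\mu_t$,

$$-s'_{t,i}\,y'_{t,i}=2\sqrt{\mu_t\mu_{t+1}}\,\Big[\cosh\big((\log s_i)'_t-\phi\big)-\cosh\phi\Big].$$

Hence, on any $[t_1,t_2]\subseteq J(t_0)$ that contains the stages within distance $p\varrho$ of $t_0$,

$$G(p)^2\lesssim1-\frac{\varrho^2}{g}\sum_{t_1\le t<t_2}\langle s'_t,y'_t\rangle .\tag{10}$$

Let $k=\lceil\log_2L\rceil$, $p^+=p+1/(2k)\le1$ and $G^+=G(p^+)$. Below, $\Gamma$ denotes factors of size $O(k^{O(1)})$.

Use the maximal inequality to choose $t_1$ and $t_2$, one on each side of $t_0$, at distances between $p\varrho$ and $p^+\varrho$ from it. They can be chosen so that, at both stages and for every signal:

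- the maximal function of $w\mathbf 1_{J(t_0)}$ is at most $\Gamma\bar w$;
- the maximal function of $((\log w)')^2$, restricted to the terms in $G^+$, is at most $\Gamma(G^+/\varrho)^2$.

By Cauchy–Schwarz, $|\log(w_t/w_{t_j})|\le\Gamma|t-t_j|G^+/\varrho$ on $[t_1,t_2]$ for $j=1,2$. Combining the two bounds,

$$\sum_{t\in[t_1,t_2],\ |t-t_j|\le R}|w_t-w_{t_j}|\le\Gamma R\,\bar w\min(1,RG^+/\varrho).\tag{11}$$

The differenced sequence $X'$ solves (4). To bound its local sizes on $[t_1,t_2)$, split $\sum_tk_tw'_t$ at a stage in the middle third where $w_t\lesssim\bar w$. Sum by parts, using $w-w_{t_1}$ on the left part and $w-w_{t_2}$ on the right part. The boundary terms are at most $\Gamma\bar wr/\varrho^2$. By (11), the whole sum is at most

$$\Gamma\bar w\Big(\frac r{\varrho^2}+\frac1r\sum_{R\ge r}\frac rR\min(1,RG^+/\varrho)\Big)\le\frac{\Gamma\bar w}{r}\min(1,rG^+/\varrho)^{3/4}.$$

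Take the right side as $m_{w'}(r)$. Since $\sum_i\bar s_i\bar y_i\lesssim Kg/\varrho$,

$$\sum_r\mathcal E(r)\le\frac{\Gamma Kg}{\varrho}\sum_r\frac1r\min(1,rG^+/\varrho)^{3/2}\le\frac{\Gamma KgG^+}{\varrho^2}.$$

Apply (6) to $X'$ with $\theta=2$ and $\tau=\infty$. Constants of order $1/h$ are valid test sequences at the largest scale, so $|\mathcal C(\infty)|\lesssim\max_r\mathcal E(r)$. Together with (10), this gives

$$G(p)^2\le\Gamma K\,G(p^+).$$

Lemma 1 gives $G(1)\le2^{O(L)}$. After $k$ iterations, $G(1/2)\lesssim\Gamma K\lesssim KL$. The first claim follows by Cauchy–Schwarz.

By the first claim, each $w_t$ in the middle half is comparable to the values of $w$ at $\gtrsim\max(1,\varrho/(KL)^2)$ stages. Hence $w_t\lesssim(KL)^2\bar w$, and

$$\frac{s_{t,i}}{s_{t',i}}=\frac{s_{t,i}\,y_{t',i}}{\mu_{t'}}\lesssim(KL)^4\,\bar s_i\bar y_i\,\frac\varrho g\lesssim(KL)^5 .\qquad∎$$

### A.7 Proof of Theorem 3

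Put $\alpha=(K_3L)^{-8}$ and $\nu=(\alpha/(K_3L^3))^2$. A quantity is called *negligible* if it is at most $\exp(-cL^{3/2})$ for some constant $c>0$. It remains negligible after multiplication by $2^{O(L)}$.

By admissibility and Lemma 4, whenever $\rho(t)\ge4L$,

$$w_{t'}=(1+O(\alpha))\,w_t\qquad\text{for }|t'-t|\le10\nu L^3\rho(t)\text{ and every signal }w.\tag{12}$$

*Step 1: local scales.* In each block, choose a power of two $r(t)$ as follows. Let $r(t)=1$ where $\nu\rho(t)\le2$, and $r(t)=r$ where $3r/2\le\nu\rho(t)\le2r$.

On a maximal run of stages with $2r<\nu\rho<3r$, keep $r(t)$ constant if both neighboring stages have the same value. Otherwise make one jump between $r$ and $2r$, at a stage where $\nu\rho$ is closest to $5r/2$.

Then $r(t)\le\max(1,\nu\rho(t))\le3r(t)$. By the Lipschitz bound on $\rho$, a jump between $r$ and $2r$ is at least $r/\nu$ away from all other jumps and from the ends of the block.

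*Step 2: smoothing.* Extend $X$ by zero outside the block. The kernels $\varphi_r$ and $\psi_r$ are bounded by

$$O(1/r)\exp\big(-c\sqrt{|t|/r}\big),\tag{13}$$

so contributions from distances above $rL^3$ are negligible. Away from the jumps, put $Y_t=(\varphi_{r(t)}*X)_t$. There $Y$ solves (2) up to negligible errors. By (12), its signals are those of $X$ up to factors $1+O(\alpha)$. Near the ends of the block, $Y=X$.

Now consider a jump between $r$ and $2r$. Rescale the signals so that all of them equal $\sqrt{\mu_t}$ at the jump, and choose $S$ by Lemma 5. Let $\mathcal K$ be the kernel whose symbol is $\hat{\tilde\psi}_r$ times the matrix that completes the free signals to an element of $\ker M(e^{i\omega})$.

By Lemma 5 and Cauchy's estimates, the signal rows of $\mathcal K$ satisfy (13). Its other rows satisfy (13) with an extra factor $2^{O(L)}$. Let $\mathbf 1_+$ be the indicator of the half-line on the side of the jump where $r(t)=r$, and define

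$$U=\mathcal K*\big(\mathbf 1_+\,(\psi_r*X)_{\rm free}\big).$$

This sequence has three properties.

- It solves (4) exactly.
- At distances between $rL^3$ and $4rL^3$ from the jump, it equals $\psi_r*X$ on one side and zero on the other, up to negligible errors. Indeed, $\psi_r*X$ solves (4) near the jump up to negligible errors, and $\mathcal K$ reproduces such a sequence from its free signals.
- Within distance $4rL^3$ of the jump, its rescaled signals are $O(\alpha\sqrt{\mu_t})$. This follows from (12), (13) and $\sum_t(\psi_r)_t=0$.

Within distance $2rL^3$ of the jump, put $Y=\varphi_{2r}*X+U$. The resulting sequence solves (2) on the whole horizon up to negligible errors. It has the correct boundary values, and its signals are $(1+O(\alpha))$ times those of $X$.

*Step 3: polynomials.* Divide the horizon into consecutive cells, where a cell that starts at $t$ has length $\max(1,\lfloor\nu\rho(t)/4\rfloor)$. There are $O(K_0/\nu)$ cells.

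On a cell of length $l$, the sequence $Y$ agrees, up to a negligible error, with a sequence whose Fourier transform is bounded by $2^{O(L)}$ and supported in $|\omega|\lesssim1/l$. Newton interpolation of degree $k=L^2$ then has remainder at most $2^{O(L)}O(1)^k/k!$, which is negligible.

Thus there are piecewise polynomial $x$ and $v$ that are negligibly close to the corresponding parts of $Y$. The exact response to this $v$ is also negligibly close, by the bound on the products of the $A_t$.

Let $v^c$ be the center. For any $v$ with positive slacks, let $q_{t,i}$ be the ratio of its slack to that of the center. Since $\nabla\Phi(v^c)=0$,

$$\Phi(v)-\Phi(v^c)=\tfrac12\sum_t\delta z_t^TH_t\delta z_t+\sum_{t,i}\mu_t\,(q_{t,i}-1-\log q_{t,i}).\tag{14}$$

For the polynomial approximation, the second sum is $O(\alpha^2K_0g)$. Summing (3) for $Y-X$ gives the same bound for the first sum.

*Step 4: the reduced problem.* Take the polynomial coefficients of $x$ and $v$ on all cells as variables, with degree at most $\min(L^2,l-1)$ on a cell of length $l$. Impose the following linear constraints at all stages.

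- Each slack lies between moderate bounds that leave a factor of four to spare for the center.
- Each slack is within a factor $1\pm O(\alpha)$ of its value at the first stage of the cell.
- The initial condition and the dynamics hold to within $2^{-c_2L}$.

Choose $c_2$ so large that passing to the exact response changes the slacks by a factor $1+O(\alpha)$ and the cost by at most $\alpha g$. The constant in the second constraint is chosen so that the approximation from Step 3 satisfies it with room to spare. The feasible set then contains a ball of radius $2^{-(WL)^{O(1)}}$ and lies in a ball of radius $2^{(WL)^{O(1)}}$.

Minimize $\Phi$, with each barrier term replaced by its value at the first stage of its cell. On the feasible set this changes the objective by $O(\alpha LK_0g)$. The objective is convex and can be evaluated with closed formulas for sums of polynomials. A violated constraint can be found in polynomial time by minimizing univariate polynomials over the integers of a cell, using real root isolation.

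The ellipsoid method [17] minimizes such a function over such a body in time polynomial in the dimension and in the logarithms of the radii and the inverse accuracy. It returns $v'$ with

$$\Phi(v')-\Phi(v^c)\lesssim\alpha LK_0g.\tag{15}$$

*Step 5: the outputs.* The center has softened cost at most $V^*+n_sK_0g$. Since $\log q\le(q-1-\log q)+1$, (14) and (15) show that $v'$ has softened cost at most $V^*+O(K_0g)$.

Finally, divide the horizon into segments of length $\max(1,\lfloor c\rho(t)/(K_3L)^2\rfloor)$, where $c$ is a small constant. By Lemma 4, each slack of the center varies by a factor of at most $1.1$ on a segment. Each segment has total weight $\gtrsim g/(K_3L)^2$.

By (14) and (15), the weighted mean of $q-1-\log q$ on a segment is $O(\alpha L^3K_0K_3^2)$. This tends to zero as $L$ grows, and hence so does the mean of $|q-1|$. The segment averages of the computed slacks can therefore be used as $\hat s$. ∎

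### A.8 Proof of Theorem 1

Algorithm 1 has $O(L)$ rounds, and all its weights are moderate. Step 5 preserves the properties of a mesh function. It remains to show that $(\rho,g)$ stays admissible. Initially, $\sum_t1/\rho(t)=O(WL)$, and the second condition in Definition 2 follows from Lemma 1.

*Size of the mesh.* If test $j$ fails, some slack of the center varies by a factor greater than $K_2$ on $J_j$. This interval is covered by a chain of at most twelve overlapping middle halves of intervals $J(t)$ with $t\in J_j$. By Lemma 4 and the choice of $K_2$, one of them has

$$e(J(t))>K_1g\ge c_1\gamma .$$

By the Lipschitz bound on $\rho$, each interval obtained in this way meets only $O(1)$ of the others. A constant fraction of them are therefore disjoint, and Theorem 2 limits the number of failures in a round to $O(WL^{2n_{\mathcal L}})$.

Each failure adds $O(1/\vartheta+L)$ to $\sum_t1/\rho(t)$. Over all rounds, this sum stays below $O(WL^{2n_{\mathcal L}+2})\le K_0$.

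*Overlap.* Let $X$ be the current center. Let $X^\circ$ be any center whose weights sum to at most $K_0g$, and denote its overlap by $e^\circ$. Let $\rho^+$ be the new mesh function, with intervals $J^+(t)$.

Fix $t$ with $\rho^+(t)\ge4L$, and let $t_j$ be the last test point not after $t$. Then $|t-t_j|\le\rho(t_j)/2$ and $\rho(t_j)\ge2L$, so $j$ was tested. It must be shown that $e^\circ(J^+(t))\le K_3g/2$.

Suppose that the test failed. Then $\rho^+(t)\le2\vartheta\rho(t)$. Lemma 3 and the old admissibility give

$$e^\circ(J^+(t))\lesssim K_0g+\vartheta K_3g .$$

This yields the required bound when $\vartheta$ is a small enough constant.

Suppose instead that the test passed. Then each $s_i$ varies by a factor of at most $16K_2$ on $J_j$, so

$$\min_{J_j}s_i\cdot\min_{J_j}y_i\gtrsim\frac g{K_2\,\rho(t_j)} .$$

Summing (3) over the horizon for $X-X^\circ$ gives

$$\sum_t\big(\langle s^\circ_t,y_t\rangle+\langle s_t,y^\circ_t\rangle\big)\le2n_sK_0g .$$

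It follows that

$$\sum_{J_j}s_i^\circ\lesssim\frac{K_0g}{\min_{J_j}y_i},\qquad\sum_{J_j}y_i^\circ\lesssim\frac{K_0g}{\min_{J_j}s_i},$$

and hence $e^\circ(J_j)\lesssim K_0^2K_2g$. The interval $J^+(t)$ lies in the middle half of $J_j$. Lemma 3 now gives $e^\circ(J^+(t))\lesssim K_0^2K_2g$, which is below $K_3g/2$ for large $L$.

Thus $(\rho^+,g/2)$ is admissible. There are $O(K_0)$ test points, so each round takes $(WL)^{O(1)}$ operations. At termination, the softened cost of $v'$ is at most $V^*+O(\varepsilon/L)\le V^*+\varepsilon$. By the choice of $\beta$, its $u$-part has the stated properties. ∎

### A.9 Proof of Corollary 1

*Part 1.* A root at $1$ satisfies $|1-e^{i\omega}|\ge2|\omega|/\pi$. The finitely many other roots have positive distance from the unit circle. Hence $\kappa$ does not depend on $N$. Moreover, $W\le2$ and $\|A^t\|$ grows at most polynomially.

*Part 2.* Let $\delta=T/N$. The discrete data are $I+\delta A$, $\delta B$, $\delta a$, $\delta H$ and $\delta f$, and the powers of $I+\delta A$ over the horizon are bounded by $e^{\|A\|T}$.

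Write $H=\Theta^T\Theta$. By the Cauchy–Binet formula, up to a nonzero constant factor,

$$\Delta_S(\zeta)=\sum_kq_k\Big(\frac{\zeta-1}\delta\Big)\,q_k\Big(\frac{1/\zeta-1}\delta\Big).$$

Here the $q_k$ are the maximal minors of the continuous-time matrix $E_S$ stacked on $\Theta$ that contain all rows of $E_S$. They are real polynomials and do not depend on $\delta$.

Suppose that they do not all vanish, and let $d$ be their largest degree. Put $\xi=(e^{i\omega}-1)/\delta$. For $|\zeta-e^{i\omega}|<\kappa|\omega|$, the sum equals

$$|\xi|^{2d}\big(c_S+O(\kappa)+O(1/|\xi|)\big),$$

where $c_S>0$ and the constants depend only on the continuous-time data. So there are $\kappa>0$ and $\Omega$ such that the sum is nonzero whenever $|\omega|\ge\Omega\delta$.

Blocks of length at most $\max(1,1/(2\Omega\delta))$ are therefore non-resonant, and $W=O(1+\Omega T)$ of them cover the horizon. Theorem 1 applies with $L=O(\log(N/\varepsilon))$.

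*Part 3.* Take a feasible continuous-time control whose cost is within $\delta$ of the infimum, and average it over the sampling intervals. By Grönwall's inequality, the Euler response to these averages is within $O(\delta)$ of the continuous response. The averaged input satisfies the input bounds and violates the other inequalities by $O(\delta)$. By Jensen's inequality, its discrete cost exceeds the infimum by at most $O(\delta)$.

Relax $b$ by a sufficiently large multiple of $\delta$, and solve the Euler problem to accuracy $\delta$ by Part 2. Hold each computed input constant over its sampling interval. The continuous response again differs from the discrete one by $O(\delta)$, so both the constraint violation and the excess cost are $O(\delta)$. A suitable $N=O(1/\varepsilon)$ completes the proof. ∎
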